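\documentclass{article}

\usepackage[a4paper, margin=1.35in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PC}{\mathsf P_{\cC}}
\newcommand{\Err}{\mathcal E_{\KL}}
\newcommand{\Term}{\mathcal E_{\mathrm{term}}}
\newcommand{\Class}{\mathfrak P_T^{\mathrm{NN}}(\nu)}
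\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of Universality for Gaussian-Mixture Reverse Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ishtiaque, Haque, Alam and Jahara showed that conditional diffusion models
with Gaussian-mixture reverse kernels and ReLU logits are universal in
conditional KL divergence, up to a terminal mismatch. We give a short
elementary proof. Rounding to a fine grid and adding a little noise changes a
density only slightly in $L^1$, so the mixture chain converges in $L^1$. A
fixed small weight on one Gaussian in the last reverse step bounds the output
density from below, and Fatou's lemma then gives the KL bound. The proof needs
no path-space decomposition, no KL approximation theorem for mixtures and no
quantitative network bound. It applies to the same model class under weaker
hypotheses.
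\end{abstract}

\tableofcontents

\section{Introduction}

Which conditional laws can a diffusion model represent in a fixed number of
steps? The answer depends on the reverse transitions it may use, and Gaussian
mixtures have been proposed as a more flexible choice than single Gaussians
\cite{li,guo}. For a target conditional density $\pi^\star$ on $\R^D$ and a
random context $C$, the question is how small one can make
\begin{equation}
  \Err(\pi):=\E\bigl[\KL(\pi^\star(\cdot\mid C)\,\|\,\pi(\cdot\mid C))\bigr]
\end{equation}
as $\pi$ ranges over the outputs of the model.

Ishtiaque, Haque, Alam and Jahara \cite{ihaj} studied mixtures with fixed
components whose weights are computed from given features by a ReLU network
and a softmax. Their main theorem \cite[Theorem~4.2]{ihaj} says that, for
sufficient features and regular densities, the infimum is zero if the forward
chain ends exactly in the law from which the reverse chain starts. Their proof
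splits the KL divergence of path measures into $T$ stepwise divergences. It
transfers regularity from the forward densities to each reverse kernel, and
then applies a mixture theorem of Norets \cite{norets} and a network theorem
of Lu, Shen, Yang and Zhang \cite{lu} at every step.

We show that no stepwise divergence has to be estimated. The networks can be
chosen so that the output $\pi_m$ at grid resolution $m$ satisfies
\begin{equation}\label{eq:key}
  \pi_m\ \ge\ (1-2\varepsilon)^T k_m+\varepsilon g .
\end{equation}
Here $g$ is a fixed Gaussian density, and under exact terminal matching
$k_m\to\pi^\star$ in $L^1$. The second term bounds $\log(\pi^\star/\pi_m)$
above by an integrable function that does not depend on $m$. Fatou's lemma and
the first term then give $\limsup_m\Err(\pi_m)\le-T\log(1-2\varepsilon)$, and
we let $\varepsilon\to0$.

The outcome is Theorem~\ref{thm:main}. It contains \cite[Theorem~4.2]{ihaj}
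and also the version with terminal mismatch,
\cite[Proposition~4.1(i)]{ihaj}. A supplement to the argument shows that our
one condition on the target is necessary, and that the features need only be
sufficient (Proposition~\ref{prop:sharp}).

\paragraph{Scope of the result.}
We keep the model class of \cite{ihaj}, with any prescribed grids and
variances allowed there. Besides basic measure theory, the proof uses the
$L^1$ convergence of Gaussian mollifiers and the uniform density of ReLU
networks on compact sets. The data-processing inequality is used only when
there is a terminal mismatch. Like the universality theorem itself, our result
is qualitative. We do not reprove the separate explicit rates of
\cite[Theorem~3.17 and Proposition~4.1(ii)]{ihaj}.

\paragraph{Relation to prior work.}
The setting and the theorem are due to \cite{ihaj}. The mixture weighted by
cell probabilities comes from Norets \cite[\S2]{norets}, as do its comparison
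with a convolution and the uniform approximation of log-weights
\cite[\S3]{norets}. Norets dominates the log-likelihood ratio through
pointwise lower bounds on Gaussian Riemann sums in terms of local infima of
the target. The term $\varepsilon g$ in \eqref{eq:key} replaces those
estimates.

The closest argument we know is that of Nguyen \cite{nguyen}, for a single
unconditional density. He deduces KL convergence from pointwise convergence
and uniform integrability. For a continuous positive target he approximates
uniformly on growing balls and adds a Gaussian of growing variance and
vanishing weight \cite[Proposition~3.2 and Theorem~4.2]{nguyen}. The entropy
estimate in our Lemma~\ref{lem:compare} and the necessity of a second moment
also appear there \cite[Lemma~4.17 and Theorem~3.4]{nguyen}.

Mixing in a fixed density to control a likelihood ratio is an old device, used
in importance sampling \cite{hesterberg} and in density estimation \cite{yb}.
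Approximation of conditional densities by mixtures in Lebesgue norms is
treated in \cite{nncm}. Propagating $L^1$ errors along a Markov chain by
contraction is standard; see \cite{ejl} for a use in diffusion models. Our
contribution is to combine these ideas so that a lower bound at the last step
alone, held fixed while the grid is refined, reduces the whole theorem to
$L^1$ approximation.

\paragraph{Organization.}
\S\ref{sec:setup} writes the reverse chain as a product of operators.
\S\ref{sec:mixtures} gives the model, the hypotheses and the three lemmas of
the proof. \S\ref{sec:main} proves the theorem, and \S\ref{sec:conclusion}
closes the paper. The appendices are not needed for the theorem:
\S\ref{app:proof} proves Proposition~\ref{prop:sharp}, and
\S\ref{app:example} applies it to a Gaussian example.

\section{Conditional prediction and reverse operators}\label{sec:setup}

\subsection{Densities and Markov operators}

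Let $C$ have law $\PC$ on a standard Borel space $\cC$. A \emph{conditional
density} is a jointly measurable function $k(x\mid c)$ that is a probability
density in $x\in\R^D$ for a.e.\ $c$. Let $X_0$ have conditional density
$\pi^\star$ given $C$. Then
\begin{equation}
  \Err(k)=\E\log\frac{\pi^\star(X_0\mid C)}{k(X_0\mid C)}\in[0,\infty].
\end{equation}
The negative part of this logarithm is at most $k/\pi^\star$, so it is always
integrable.

A transition density $M(y\mid x)$ defines a \emph{Markov operator}
$Mf(y):=\int M(y\mid x)f(x)\,\dd x$. Such an operator preserves order, maps
densities to densities and does not increase the $L^1$ norm. For Markov
operators $M^n,M$ we therefore have
$\|M^nf_n-Mf\|_1\le\|f_n-f\|_1+\|M^nf-Mf\|_1$. By induction, if
$M_t^nf\to M_tf$ in $L^1$ for every $t$ and every density $f$, then
\begin{equation}\label{eq:product}
  M_1^n\cdots M_T^nf\to M_1\cdots M_Tf\quad\text{in }L^1
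  \text{ for every density }f.
\end{equation}

\subsection{Forward and backward chains}

Fix $T\ge1$. The forward chain $X_0,\dots,X_T$ has strictly positive
transition densities $q_t(x_{t+1}\mid x_t)$, and $q_t^{\pi^\star}(\cdot\mid c)$
denotes the density of $X_t$ given $C=c$. For $t\ge1$ this density is
positive. Hence the law of $(C,X_t)$ has the same null sets as
$\PC\otimes\Leb$, and ``a.e.\ $(c,x)$'' may refer to either measure.

The true reverse kernels are given by Bayes' formula,
\begin{equation}
  r_t^\star(y\mid c,x)
  =\frac{q_{t-1}(x\mid y)\,q_{t-1}^{\pi^\star}(y\mid c)}
        {q_t^{\pi^\star}(x\mid c)},\qquad t=1,\dots,T.
\end{equation}
Let $R_t$ be the corresponding Markov operator, with $c$ omitted from the
notation. Then $R_tq_t^{\pi^\star}=q_{t-1}^{\pi^\star}$, so
$\pi^\star=R_1\cdots R_Tq_T^{\pi^\star}$.

\begin{definition}[Exact output and terminal mismatch]
Fix a density $\nu$ from which all reverse chains start, and set
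\begin{equation}
  \bar\pi:=R_1\cdots R_T\,\nu,\qquad
  \Term(c):=\KL(q_T^{\pi^\star}(\cdot\mid c)\,\|\,\nu).
\end{equation}
\emph{Exact terminal matching} means that $q_T^{\pi^\star}(\cdot\mid c)=\nu$
for a.e.\ $c$.
\end{definition}

Under exact terminal matching $\bar\pi=\pi^\star$. In general the
data-processing inequality $\KL(Mf\|Mf')\le\KL(f\|f')$ gives
\begin{equation}\label{eq:dpi}
  \Err(\bar\pi)\le\E[\Term(C)].
\end{equation}

\section{Gaussian-mixture kernels with neural weights}\label{sec:mixtures}

\subsection{The model class}

Write $\gamma_\sigma$ for the density of $\mathcal N(0,\sigma^2I_D)$, and
$\Delta_m$ for the set of probability vectors indexed by $0,\dots,m$. The
softmax $\alpha:\R^m\to\Delta_m$ is
$\alpha_j(u):=e^{u_j}/\sum_{i=0}^me^{u_i}$, where $u_0:=0$. It is Lipschitz,
and it sends the \emph{log-odds} $(\log(w_j/w_0))_{j=1}^m$ of a positive
vector $w\in\Delta_m$ back to $w$.

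\begin{definition}[Grids and components]\label{def:grid}
For each step $t$ and each $m\ge1$, fix disjoint cubes
$A_{t,1}^m,\dots,A_{t,m}^m\subset\R^D$ with side $h_{t,m}$ and centers
$\mu_{t,j}^m$. Let $A_{t,0}^m$ be the complement of their union. Fix also
scales $\sigma_{t,m},\sigma_{t,0}>0$. We require that, as $m\to\infty$,
\begin{equation}\label{eq:grid}
  \sigma_{t,m}\to0,\qquad h_{t,m}/\sigma_{t,m}\to0,\qquad
  \mathbf 1_{A_{t,0}^m}\to0\ \text{ pointwise}.
\end{equation}
The components are $g_{t,0}^m:=\gamma_{\sigma_{t,0}}$ and
$g_{t,j}^m:=\gamma_{\sigma_{t,m}}(\cdot-\mu_{t,j}^m)$ for $1\le j\le m$. We
write $g:=\gamma_{\sigma_{1,0}}$ for component $0$ of the last reverse step.
It does not depend on $m$.
\end{definition}

\begin{definition}[Neural reverse models]
Fix measurable feature maps $\phi_t:\cC\times\R^D\to\R^{d_t}$. A neural
reverse model consists of a resolution $m_t$ and a ReLU network
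$a_t:\R^{d_t}\to\R^{m_t}$ for each $t$. Its kernels are
\begin{equation}\label{eq:model}
  p_t(y\mid c,x):=\sum_{j=0}^{m_t}
  \alpha_j\bigl(a_t(\phi_t(c,x))\bigr)\,g_{t,j}^{m_t}(y).
\end{equation}
Its output is $P_1\cdots P_T\,\nu$, where $P_t$ is the Markov operator of
$p_t$. The set of all outputs is denoted $\Class$.
\end{definition}

\subsection{Assumptions on the features and the target}

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{it:feature}\textbf{Continuous cell probabilities.}
For each $t$ there is a compact set $K_t\subset\R^{d_t}$, and for each $m$ a
continuous map $G_t^m:K_t\to\Delta_m$, such that for a.e.\ $(c,x)$ we have
$\phi_t(c,x)\in K_t$ and
\begin{equation}\label{eq:cells}
  \int_{A_{t,j}^m}r_t^\star(y\mid c,x)\,\dd y=G_{t,j}^m(\phi_t(c,x)),
  \qquad 0\le j\le m.
\end{equation}
\item\label{it:target}\textbf{Finite divergence from a Gaussian.}
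$\Err(g)<\infty$.
\end{enumerate}
\end{assumption}

\begin{lemma}[Comparison of hypotheses]\label{lem:compare}
The hypotheses of \cite[Theorem~4.2]{ihaj} imply \eqref{eq:grid} and
Assumption~\ref{ass:main}.
\end{lemma}

\begin{proof}
We recall each hypothesis as we use it.

\emph{Grids.} In \cite[Definition~3.6]{ihaj} every point eventually lies
outside $A_{t,0}^m$. With indices omitted, there are also numbers $\delta\to0$
such that $\sigma/\delta\to0$ and $\delta^{D-1}h/\sigma^D\to0$. Hence
$\sigma\to0$ and
$h/\sigma=(\delta^{D-1}h/\sigma^D)(\sigma/\delta)^{D-1}\to0$.

\emph{Features.} By \cite[Assumption~3.1]{ihaj}, $\phi_t$ lies a.e.\ in a
compact set $K_t$ and is \emph{sufficient}, meaning that
$r_t^\star(y\mid c,x)=\rho_t^\star(y\mid\phi_t(c,x))$ a.e.\ for a measurable
$\rho_t^\star$. By \cite[Assumption~3.13]{ihaj}, the log-odds $\Lambda_t^m(z)$
of the cell probabilities of $\rho_t^\star(\cdot\mid z)$ are smooth, hence
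continuous, on $K_t$. Take $G_t^m:=\alpha\circ\Lambda_t^m$.

\emph{Target.} Parts (iii) and (iv) of \cite[Assumption~3.4]{ihaj}, at time
$0$, give $\E\|X_0\|^2<\infty$ and
\[
  \pi^\star(x\mid c)\le e^{\omega(x)}\inf_{y\in Q(x)}\pi^\star(y\mid c)
  \qquad\text{for a.e.\ }(c,x),
\]
where $Q(x)$ is a cube of fixed side $\ell>0$, $\omega\ge0$ and
$\E\,\omega(X_0)<\infty$. A density has mass one, so the infimum is at most
$\ell^{-D}$. Thus
$\log(\pi^\star/g)\le\omega(x)+\|x\|^2/(2\sigma_{1,0}^2)+\text{const}$, and
the right side has finite mean.
\end{proof}

\subsection{Stepwise approximation}

Consider the Markov operator that finds the cell containing a point and then
samples from the component attached to that cell:
\begin{equation}
  S_{t,m}f:=\sum_{j=0}^m\Bigl(\int_{A_{t,j}^m}f\Bigr)\,g_{t,j}^m .
\end{equation}

\begin{lemma}[Rounding to the grid]\label{lem:round}
For every density $f$, $S_{t,m}f\to f$ in $L^1$ as $m\to\infty$.
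\end{lemma}

\begin{proof}
Omit the indices $t,m$. Integrating the derivative along a segment gives
$\|\gamma_\sigma(\cdot-v)-\gamma_\sigma\|_1
\le\|v\|\,\|\partial_1\gamma_\sigma\|_1\le\|v\|/\sigma$ for $v\in\R^D$.
Therefore
\[
  \|Sf-f*\gamma_\sigma\|_1
  \le\sum_{j=0}^m\int_{A_j}f(x)\,\|g_j-\gamma_\sigma(\cdot-x)\|_1\,\dd x
  \le 2\int_{A_0}f+\frac{\sqrt D\,h}{\sigma}.
\]
This tends to zero by \eqref{eq:grid} and dominated convergence. Finally,
$f*\gamma_\sigma\to f$ in $L^1$ because $\sigma\to0$.
\end{proof}

We need one classical fact about networks: \emph{a continuous map from a
compact subset of $\R^d$ to $\R^m$ is a uniform limit of ReLU networks.} This
follows coordinatewise from the lattice form of the Stone--Weierstrass
theorem, since scalar ReLU networks form a vector space that contains the
affine functions and is closed under maxima. One hidden layer is in fact
enough \cite{leshno}.

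\begin{lemma}[Neural weights]\label{lem:weights}
Let $K\subset\R^d$ be compact, let $G:K\to\Delta_m$ be continuous, and let
$0<\varepsilon<1/2$. There is a ReLU network $a$ such that
\begin{equation}\label{eq:weights}
  \alpha_j(a(z))\ge(1-2\varepsilon)G_j(z)+\varepsilon\mathbf 1_{\{j=0\}},
  \qquad z\in K,\quad 0\le j\le m.
\end{equation}
\end{lemma}

\begin{proof}
The functions
\begin{equation}\label{eq:w}
  w_j:=(1-2\varepsilon)G_j+\varepsilon\mathbf 1_{\{j=0\}}
  +\frac{\varepsilon}{m+1}
\end{equation}
are continuous, are positive and sum to one. So their log-odds are continuous
on $K$. Since $\alpha$ is Lipschitz, a network $a$ close enough to these
log-odds satisfies $|\alpha_j\circ a-w_j|\le\varepsilon/(m+1)$ on $K$ for all
$j$.
\end{proof}

\subsection{From \texorpdfstring{$L^1$}{L1} convergence to KL bounds}

\begin{lemma}[Gaussian lower bound]\label{lem:fatou}
Suppose $\Err(g)<\infty$. Let $k_n,k,\pi_n$ be conditional densities such that
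$k_n(\cdot\mid c)\to k(\cdot\mid c)$ in $L^1$ for a.e.\ $c$. If
$\pi_n\ge\max\{\lambda k_n,\varepsilon g\}$ a.e., for constants
$\lambda,\varepsilon>0$, then
\[
  \limsup_{n\to\infty}\Err(\pi_n)\le\Err(k)-\log\lambda .
\]
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\Err(\pi_n)$ tends to its upper limit. By
bounded convergence $k_n\to k$ in $L^1(\PC\otimes\Leb)$, so $k_n\to k$ a.e.\
along a further subsequence. Evaluating at $(C,X_0)$, we have almost surely
\[
  \log\frac{\pi^\star}{\pi_n}\le\log\frac{\pi^\star}{\varepsilon g},
  \qquad
  \limsup_n\,\log\frac{\pi^\star}{\pi_n}\le\log\frac{\pi^\star}{\lambda k}.
\]
The first bound is integrable. The reverse Fatou lemma therefore applies, and
the second bound gives the claim.
\end{proof}

\section{The universality theorem and its consequences}\label{sec:main}

\begin{theorem}[Universality in conditional KL]\label{thm:main}
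Under Assumption~\ref{ass:main}, and in particular under the hypotheses of
\cite[Theorem~4.2]{ihaj} with or without terminal matching,
\begin{equation}\label{eq:main}
  \inf_{\pi\in\Class}\Err(\pi)\ \le\ \Err(\bar\pi)\ \le\ \E[\Term(C)].
\end{equation}
Under exact terminal matching there is thus a sequence of neural reverse
models whose outputs $\pi^{(n)}$ satisfy $\Err(\pi^{(n)})\to0$.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1/2$. Given $m$, use resolution $m$ at every step, with the
networks that Lemma~\ref{lem:weights} provides for $G_1^m,\dots,G_T^m$. Let
$P_{t,m}$ be the operators of this model and let $\pi_m\in\Class$ be its
output. Insert \eqref{eq:weights} and \eqref{eq:cells} into \eqref{eq:model}
and integrate in $x$. For a.e.\ $c$ and every density $f$, this gives
\[
  P_{t,m}f\ \ge\ (1-2\varepsilon)\,S_{t,m}R_tf+\varepsilon g_{t,0}^m .
\]
Apply these inequalities in turn for $t=T,\dots,1$, starting from $\nu$ and
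keeping the last term only when $t=1$. Since Markov operators preserve order,
\[
  \pi_m\ \ge\ (1-2\varepsilon)^Tk_m+\varepsilon g,
  \qquad k_m:=(S_{1,m}R_1)\cdots(S_{T,m}R_T)\,\nu .
\]
By Lemma~\ref{lem:round} and \eqref{eq:product}, $k_m\to\bar\pi$ in $L^1$ for
a.e.\ $c$. Lemma~\ref{lem:fatou} now gives
\[
  \limsup_{m\to\infty}\Err(\pi_m)\le\Err(\bar\pi)-T\log(1-2\varepsilon).
\]
Letting $\varepsilon\to0$ proves the first inequality in \eqref{eq:main}. The
second is \eqref{eq:dpi}.
\end{proof}

We also recover \cite[Corollary~4.4]{ihaj}.

\begin{corollary}[Convergence for individual contexts]
Under Assumption~\ref{ass:main} and exact terminal matching,
$\KL(\pi^\star(\cdot\mid C)\,\|\,\pi^{(n)}(\cdot\mid C))$ tends to zero in
probability, and almost surely along a subsequence.
\end{corollary}

\begin{proof}
These random variables are nonnegative and their means tend to zero.
\end{proof}

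A second use of Lemma~\ref{lem:fatou} removes compactness and continuity from
the hypotheses. The remaining condition on the target cannot be weakened.

\begin{proposition}[Arbitrary sufficient features]\label{prop:sharp}
In place of Assumption~\ref{ass:main}, suppose only that \eqref{eq:cells}
holds a.e.\ for some Borel maps $G_t^m:\R^{d_t}\to\Delta_m$. This is the case
whenever the features are sufficient. Then the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\Err(\pi)<\infty$ for some $\pi\in\Class$;
\item $\E\|X_0\|^2<\infty$ and $\E\log^+\pi^\star(X_0\mid C)<\infty$;
\item $\Err(g)<\infty$.
\end{enumerate}
When they hold, so does \eqref{eq:main}.
\end{proposition}

Appendix~\ref{app:proof} contains the proof.

\begin{remark}[A single density]
Take one context, $T=1$, a constant feature and
$q_0(\cdot\mid x)=\nu=\gamma_1$. Proposition~\ref{prop:sharp} then shows that
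every density $f$ with finite second moment and $\int f\log^+f<\infty$ can be
approximated in KL by finite Gaussian mixtures. So continuity and positivity
can be dropped from \cite[Theorem~4.2]{nguyen}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Universality of the neural Gaussian-mixture architecture follows from two
properties. Its steps approximate the true reverse steps in $L^1$, and its
last step can reserve a small weight for a fixed density from which the target
has finite divergence. For sufficient features and exact terminal matching,
the infimum of the error is consequently either $0$ or $\infty$, and a moment
and entropy condition on the target decides which. Rates require quantitative
regularity, and for those the estimates of \cite{ihaj,norets} remain the
reference.

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:proof}

If the features are sufficient, let $G_t^m(z)$ be the vector of cell
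probabilities of $\rho_t^\star(\cdot\mid z)$ wherever this function is a
density, and a fixed point of $\Delta_m$ elsewhere. This is a Borel map
satisfying \eqref{eq:cells}.

\paragraph{Equivalence of the three conditions.}
Assume (a). Each $\pi(\cdot\mid c)$ is a convex combination of the same
finitely many Gaussians $g_{1,j}^{m_1}$. Hence $\pi\le A\gamma_\tau$ for some
constants $A,\tau>0$, and $\log(\pi^\star/\gamma_\tau)$ is integrable under
the law of $(C,X_0)$. Since $\gamma_\tau$ is bounded, so is integrable
$\log^+\pi^\star$. Moreover
\[
  \frac{3\|x\|^2}{8\tau^2}-D\log2
  =\log\frac{\pi^\star}{\gamma_\tau}-\log\frac{\pi^\star}{\gamma_{2\tau}},
\]
and the last logarithm has integrable negative part. Thus
$\E\|X_0\|^2<\infty$, which proves (b).

Condition (b) implies (c) because $-\log g$ is quadratic. Condition (c)
implies (a) because a model with $m_1=1$ and $a_1=0$ has output at least
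$g/2$.

\paragraph{Reduction to fixed weights.}
Assume (c). Define $w_t^m$ from $G_t^m$ by \eqref{eq:w}. Let $\tilde\pi_m$ be
the output of the chain \eqref{eq:model} with $w_t^m$ in place of
$\alpha\circ a_t$. These weights obey the lower bound in \eqref{eq:weights}
everywhere, so the proof of Theorem~\ref{thm:main} gives
\[
  \limsup_m\Err(\tilde\pi_m)\le\Err(\bar\pi)-T\log(1-2\varepsilon).
\]
It remains to show that $\inf_{\Class}\Err\le\Err(\tilde\pi_m)$ for fixed $m$
and $\varepsilon$.

\paragraph{Approximation of measurable weights.}
The log-odds $u_t$ of $w_t^m$ are Borel, with coordinates at most
$B:=\log((m+1)/\varepsilon)$. By Lusin's theorem, for each $n$ there is a
compact set that contains $\phi_t(C,X_t)$ with probability at least $1-2^{-n}$
and to which $u_t$ restricts continuously. Choose a network $a_t^n$ whose
coordinates are within $1/n$ of those of $u_t$ on this set. Replace each
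coordinate $s$ by $\min\{s,B\}=B-(B-s)_+$. This adds one ReLU layer and does
not increase the error. By the Borel--Cantelli lemma,
$a_t^n(\phi_t(c,x))\to u_t(\phi_t(c,x))$ for a.e.\ $(c,x)$.

For a.e.\ $c$ and every density $f$, the images of $f$ under the step-$t$
operators with weights $\alpha\circ a_t^n$ and $w_t^m$ differ in $L^1$ by at
most
\[
  \int\sum_{j=0}^m
  \bigl|\alpha_j(a_t^n(\phi_t(c,x)))-w_{t,j}^m(\phi_t(c,x))\bigr|\,f(x)\,\dd x .
\]
This tends to zero by dominated convergence. By \eqref{eq:product}, the neural
outputs $\pi_{m,n}$ converge to $\tilde\pi_m$ in $L^1$ for a.e.\ $c$. Also
$\alpha_0\circ a_1^n\ge(1+me^B)^{-1}$ everywhere, so
$\pi_{m,n}\ge(1+me^B)^{-1}g$. Lemma~\ref{lem:fatou}, with $k_n=\pi_{m,n}$ and
$\lambda=1$, gives $\limsup_n\Err(\pi_{m,n})\le\Err(\tilde\pi_m)$. \qed

\section{Example: Gaussian target and Ornstein--Uhlenbeck noise}
\label{app:example}

We revisit the example of \cite[Appendix~B]{ihaj}. Let $D=1$, let $C$ be
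uniform on $[-M,M]$, fix $0<\rho<1$, and take
\[
  \pi^\star(\cdot\mid c)=\mathcal N(c,1),\qquad
  q_t(\cdot\mid x)=\mathcal N(\rho x,1-\rho^2),\qquad
  \nu=\mathcal N(0,1).
\]
Then $q_t^{\pi^\star}(\cdot\mid c)=\mathcal N(\rho^tc,1)$, and Bayes' formula
gives
\[
  r_t^\star(\cdot\mid c,x)=\mathcal N(\phi_t(c,x),1-\rho^2),\qquad
  \phi_t(c,x):=\rho x+(1-\rho^2)\rho^{t-1}c .
\]
The features are sufficient but unbounded. The target has a bounded density
and a finite second moment, so Proposition~\ref{prop:sharp} applies directly.

The operator $R_t$ sends $\mathcal N(\rho^tc+b,1)$ to
$\mathcal N(\rho^{t-1}c+\rho b,1)$. Starting from $b=-\rho^Tc$, we find
$\bar\pi(\cdot\mid c)=\mathcal N((1-\rho^{2T})c,1)$. Therefore
\[
  \inf_{\pi\in\Class}\Err(\pi)\le\Err(\bar\pi)=\frac{\rho^{4T}M^2}{6}.
\]
This is smaller, by a factor $\rho^{2T}$, than the terminal mismatch
$\E[\Term(C)]=\rho^{2T}M^2/6$.

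\end{document}
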